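\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Av}{\mathcal{A}_r}

\begin{document}

\title{Three rates for decentralized LQ control of\\ mean-field switching diffusions with a small discount}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much $N$ particles lose in a discounted mean-field linear-quadratic (LQ) problem when each observes only its own state and a common Markov chain, and the discount factor is small in terms of $N$. We assume additive noise, positive definite weights, and invertible control, coupling and noise matrices. The state is scalar, or more generally the fluctuation of the empirical mean has a dominant mode shared by all regimes. This mode grows in some regime, decays in another, and is exponentially unstable in mean square. The switching then determines a number $\gamma<1$. The least possible loss, normalized by the discount factor, is
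\[
N^{-\gamma}\quad(\gamma>0),\qquad e^{-\sqrt{2\log N}}\quad(\gamma=0),\qquad(\log N)^{-1-1/|\gamma|}\quad(\gamma<0),
\]
each up to a power of its own logarithm. The lower bounds hold for all nonlinear, history dependent and asymmetric feedback laws. The upper bounds are attained by measuring the fluctuation at a peak and cancelling it at a later trough. All three rates occur in one two-dimensional system, as the transition rates vary, although the uncontrolled system is dissipative for every positive discount factor.
\end{abstract}

\section{Introduction}

Mean-field control replaces a large interacting population by one representative particle. When the coefficients are driven by a common Markov chain $\alpha$, the empirical mean converges to the conditional expectation of the state given $\alpha$; see Nguyen et al.\ \cite{NYH}. Ding et al.\ \cite{DLLX} solved the resulting discounted LQ problem on the infinite horizon. They assume that the discount factor $r$ dominates the uncontrolled dynamics (their (H1)) and that the weights satisfy the standard condition (their (H2)). Their optimal control is a feedback of the state and its conditional mean, built from two algebraic Riccati equations (AREs for short). Mei et al.\ \cite{MWY} treat the undiscounted problem under stabilizability. For the limit problem, therefore, the discount can be removed.

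The conditional mean can be computed from $\alpha$ alone, so in the limit a particle needs no information about the others. We ask how much of this survives for finite $N$ when $r$ is small.

The closest earlier results are upper bounds. Asymptotic social optimality of decentralized controls goes back to Huang et al.\ \cite{HCM}, and to Wang and Zhang \cite{WZ17} for Markov jump parameters. With coupled dynamics and no switching, \cite[Theorem 2.8]{WZ19} gives a loss $O(N^{-1/2})$, and Arabneydi and Mahajan \cite[Theorem 7]{AM} give $O(N^{-1})$ in discrete time. Both assume that the fluctuation of the empirical mean is stable after discounting. Bayraktar and Jian \cite{BJ} prove horizon-independent convergence of finite-population LQ problems with common noise to their limit. For mean-field Markov decision processes, Motte and Pham \cite{MP} obtain a rate whose exponent can tend to zero with the discount rate. These results do not determine the best decentralized performance when the common noise alternately amplifies and damps the fluctuation.

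Under Assumptions (A1)--(A3) below, for $\gamma<1$ and $r$ in the range of Theorem \ref{main}, our contributions are as follows.
\begin{itemize}
\item We construct decentralized controls attaining the three rates in the abstract, each up to a power of its logarithm. The constant $\sqrt2$ in the middle rate depends on neither the coefficients nor the generator.
\item We prove lower bounds of the same precision for \emph{all} decentralized controls.
\item We realize every $\gamma<1$ in a system with additive noise that satisfies (H1)--(H2) of \cite{DLLX} for every $r>0$. Hence these assumptions cannot yield a loss $O((\log N)^{-1-\epsilon})$ uniformly in $r$, for any $\epsilon>0$.
\end{itemize}

The mechanism is the following. The squared fluctuation starts at order $1/N$ and is amplified by $e^{L(t)}$, where $L$ is an additive functional of $\alpha$. Each particle sees the fluctuation through noise of order one. If $L$ has fallen by $\delta$ since its peak, the observations made at the peak estimate the present fluctuation with variance of order $e^{-\delta}$. This is the price of cancelling it. The particles must therefore decide, without knowing the future of $\alpha$, whether to cancel now or to wait for a deeper fall.

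Several of our tools are classical. For $\gamma>0$, the number $2\gamma$ is the tail index of a switching linear diffusion (de Saporta and Yao \cite{dSY}). The test functions in Lemma \ref{critical} are of Az\'ema--Yor type \cite{AY}, and the barrier is suggested by Lehoczky's drawdown formula \cite{Le}. Deadbeat corrections are familiar from periodic compensation \cite{KPT}. Lemma \ref{replica} combines a Girsanov comparison, as used for propagation of chaos by Lacker \cite{La}, with the sign symmetrization of self-normalized sums (Efron \cite{Ef}).

Section \ref{form} states the problem and the main theorem. Section \ref{red} reduces the problem, and Section \ref{draw} gives estimates for the chain. Sections \ref{up} and \ref{low} prove the upper and lower bounds. Section \ref{ex} contains examples, and Section \ref{conc} concludes.

\section{Problem formulation}\label{form}

Let $\alpha$ be an irreducible Markov chain on a finite set $\mathcal M$, with generator $\Lambda=(\lambda_{ij})$ and invariant law $\pi$. Let $W^1,\dots,W^N$ be independent $n$-dimensional Brownian motions, independent of $\alpha$. The filtration generated by all these processes is $\mathcal F_t$, and that of $\alpha$ is $\mathcal F^\alpha_t$. A bar over a particle variable denotes its average over $l=1,\dots,N$. Coefficients are evaluated at $\alpha(t)$ unless stated otherwise. The constants $c,C>0$ may change from line to line. They depend only on the coefficients, $\Lambda$ and the initial state.

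We consider the particle system
\begin{equation}\label{state}
\dd X^l=[AX^l+\widehat A\bar X+Bu^l]\dd t+\sigma\dd W^l,\qquad X^l(0)=x\in\mathbb R^n,
\end{equation}
with the cost
\[
J(u)=\frac1{2N}\sum_{l=1}^N\E\int_0^\infty e^{-rt}\Big(\langle QX^l,X^l\rangle+\langle\widehat Q\bar X,\bar X\rangle+\langle Ru^l,u^l\rangle\Big)\dd t.
\]
This is the particle model behind \cite[Remark 2.1]{DLLX}, with one control per particle and with additive noise in place of multiplicative noise.

A control is \emph{admissible} if it is $\mathcal F_t$-progressive and $\E\int_0^T|u|^2\dd t<\infty$ for all $T$. It is \emph{decentralized} if in addition
\[
u^l(t)=\mathsf u^l\big(t,X^l(\cdot\wedge t),\alpha(\cdot\wedge t)\big)
\]
for measurable maps $\mathsf u^l$, which may depend on $l$, $N$ and $r$. The normalized loss is
\[
\Delta_{N,r}=r\Big(\inf_{u\text{ decentralized}}J(u)-\inf_{u\text{ admissible}}J(u)\Big).
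\]
For every $i\in\mathcal M$ we assume:
\begin{itemize}
\item[(A1)] $Q(i)>0$, $\widehat Q(i)\ge0$ and $R(i)>0$.
\item[(A2)] $\widehat A(i)$, $B(i)$ and $\sigma(i)$ are invertible $n\times n$ matrices.
\end{itemize}
The coupled ARE
\begin{equation}\label{are}
P(i)A(i)+A(i)^\top P(i)+Q(i)-\big(PBR^{-1}B^\top P\big)(i)+\sum_j\lambda_{ij}P(j)=0
\end{equation}
has a unique positive definite solution whenever $Q,R>0$ and $(A,B)$ is mean-square stabilizable \cite{JC,CFT}. This applies here because $B$ is invertible. Let $\widetilde P$ solve the same equation with $\widetilde A=A+\widehat A$ and $\widetilde Q=Q+\widehat Q$. Put
\[
\Theta=-R^{-1}B^\top P,\qquad\widetilde\Theta=-R^{-1}B^\top\widetilde P,\qquad\widehat\Theta=\widetilde\Theta-\Theta,
\]
and let $\dd\widehat X=(\widetilde A+B\widetilde\Theta)\widehat X\dd t$, $\widehat X(0)=x$. The feedback of \cite{DLLX}, at $r=0$, is
\begin{equation}\label{mf}
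u^l=\Theta X^l+\widehat\Theta\widehat X.
\end{equation}
Under it, the fluctuation $Z=\bar X-\widehat X$ has the drift matrix $F=A+\widehat A+B\Theta$. This matrix is the closed loop of neither ARE. Our last assumption concerns $F$.
\begin{itemize}
\item[(A3)] In some basis independent of $i$,
\[
F(i)=\tfrac12f(i)\mathbf I_n+\operatorname{diag}\big(F_0(i),F_1(i)\big).
\]
Here $F_0(i)$ is skew-symmetric of a fixed size $n_0\ge1$, and $F_1(i)+F_1(i)^\top<0$; the second block may be absent. Moreover, $\min f<0<\max f$.
\end{itemize}
For $n=1$, (A3) says only that $f=2F$ takes both signs. We work in the basis of (A3). This change of state variable preserves (A1), (A2) and $\Delta_{N,r}$.

Let $g(q)$ be the Perron eigenvalue of $\Lambda+q\operatorname{diag}(f)$. It is analytic and convex, with $g(0)=0$ and $g'(0)=\mu:=\sum_i\pi_if(i)$; see \cite[Chapter XI]{As}. Also $g(q)\ge\max_i(\lambda_{ii}+qf(i))$, which tends to infinity as $|q|\to\infty$. If $\mu\ne0$, then $g$ has exactly one nonzero root $\gamma$, whose sign is opposite to that of $\mu$. If $\mu=0$, we set $\gamma=0$. Note that $\gamma<1$ if and only if $g(1)>0$.

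\begin{theorem}\label{main}
Let (A1)--(A3) hold and let $\gamma<1$. Put
\[
\kappa=\kappa(N)=\begin{cases}\gamma\log N,&0<\gamma<1,\\ \sqrt{2\log N},&\gamma=0,\\ (1+1/|\gamma|)\log\log N,&\gamma<0.\end{cases}
\]
There are $C$ and $N_0$ such that, for all $N\ge N_0$ and $0<r\le e^{-2\kappa}$,
\[
\kappa^{-C}e^{-\kappa}\le\Delta_{N,r}\le\kappa^Ce^{-\kappa}.
\]
\end{theorem}

\begin{remark}
A particle observes its state. It does not observe its noise $W^l$, because the drift in \eqref{state} contains the unknown $\bar X$. The theorem makes no claim about controls adapted to $(W^l,\alpha)$.
\end{remark}

\section{Reduction by completion of squares}\label{red}

In this section we express the loss through $Z$ and the deviations $v^l=u^l-\Theta X^l-\widehat\Theta\widehat X$ from \eqref{mf}. They satisfy
\begin{equation}\label{Z}
\dd Z=(FZ+B\bar v)\dd t+\sigma\dd\bar W,\qquad Z(0)=0.
\end{equation}
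Write $\Av[\psi]=r\E\int_0^\infty e^{-rt}\psi(t)\dd t$, and set
\[
\varrho=|Z|^2+\frac1N\sum_l|v^l|^2,\qquad\mathcal C_{N,r}=\inf_{u\text{ decentralized}}\Av[\varrho].
\]

\begin{proposition}\label{reduction}
Let (A1)--(A2) hold. For $0<r\le1$,
\[
c\,\mathcal C_{N,r}-C(r+N^{-1})\le\Delta_{N,r}\le C(\mathcal C_{N,r}+r).
\]
\end{proposition}

\begin{proof}
Let $\mathsf e^l=u^l-\Theta X^l-\widehat\Theta\bar X=v^l-\widehat\Theta Z$, and put
\[
\mathcal E(u)=\Av\Big[\frac1N\sum_l\langle R\mathsf e^l,\mathsf e^l\rangle\Big],\qquad
\mathcal V=\frac1N\sum_l\langle P(X^l-\bar X),X^l-\bar X\rangle+\langle\widetilde P\bar X,\bar X\rangle.
\]
Applying It\^o's formula to $e^{-rt}\mathcal V$ and using the two AREs gives
\begin{equation}\label{squares}
2rJ(u)+r\Av[\mathcal V]=r\E\mathcal V(0)+\Av[\nu_N]+\mathcal E(u),\qquad
\nu_N=\operatorname{tr}\Big[\sigma^\top\Big(P+\frac{\widetilde P-P}N\Big)\sigma\Big].
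\end{equation}
To justify the passage to the infinite horizon, note that $0\le\Av[\mathcal V]\le CrJ(u)$ by (A1). If $J(u)<\infty$, the boundary term $e^{-rT}\E\mathcal V(T)$ therefore vanishes along a sequence. If $\mathcal E(u)<\infty$, dropping this nonnegative term shows that $J(u)<\infty$. So \eqref{squares} holds in $[0,\infty]$.

The number $\chi=r\E\mathcal V(0)+\Av[\nu_N]$ is bounded and independent of $u$, and
\[
\frac{\chi+\mathcal E(u)}{1+Cr}\le2rJ(u)\le\chi+\mathcal E(u).
\]
The centralized feedback $\mathsf e^l=0$ has $\mathcal E=0$. It remains to show that
\[
c\,\mathcal E(u)\le\Av[\varrho]\le C(\mathcal E(u)+N^{-1}).
\]
The first inequality is immediate. For the second, write
\[
\dd Z=[(\widetilde A+B\widetilde\Theta)Z+B\bar{\mathsf e}]\dd t+\sigma\dd\bar W.
\]
By the ARE, the drift of $\langle\widetilde PZ,Z\rangle$ is at most $-c|Z|^2+C|\bar{\mathsf e}|^2+C/N$. Since $Z(0)=0$, this gives $\Av[|Z|^2]\le C(\mathcal E(u)+N^{-1})$. Finally, $v^l=\mathsf e^l+\widehat\Theta Z$.
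\end{proof}

In Theorem \ref{main}, $r+N^{-1}$ is negligible compared with $\kappa^{-C}e^{-\kappa}$. It therefore suffices to prove the two bounds for $\mathcal C_{N,r}$.

Let $L(t)=\int_0^tf(\alpha(s))\dd s$. By (A3), the flow of $\dot z=Fz$ is
\begin{equation}\label{flow}
\Phi(t,s)=e^{(L(t)-L(s))/2}O(t,s),\qquad s\le t,
\end{equation}
where $O$ is block diagonal. Its first block is orthogonal, and its second has norm at most $e^{-c(t-s)}$. We write $\Pi$ for the projection onto the first block.

\begin{remark}
Under \eqref{mf}, $\E|Z(t)|^2$ is comparable to $N^{-1}\int_0^te^{g(1)s}\dd s$, by \eqref{flow} and \eqref{mart} below. So $\Delta_{N,r}\le C(r+N^{-1})$ if $\gamma>1$. If $\gamma<1$ and $r\le g(1)$, then \eqref{mf} has infinite cost for every $N$.
\end{remark}

\section{Drawdowns of the growth process}\label{draw}

In this section we study the running maximum and the \emph{drawdown} of the Lipschitz process $L$:
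\[
m(t)=\max_{s\le t}L(s),\qquad\delta(t)=m(t)-L(t).
\]
All estimates are uniform in the initial regime. If $h_q>0$ is a Perron eigenvector of $\Lambda+q\operatorname{diag}(f)$, then
\begin{equation}\label{mart}
h_q(\alpha(t))e^{qL(t)-g(q)t}\quad\text{is a martingale}.
\end{equation}
In particular, $\E e^{qL(t)}$ is comparable to $e^{g(q)t}$ for each fixed $q$.

\begin{lemma}\label{drift}
Let $\gamma=-\theta<0$, so that $\mu>0$. For $T,T_0\ge1$, $w>0$ and large $\ell$:
\begin{itemize}
\item[(a)] $\PP(\max_{t\le T}\delta(t)\ge w)\le CTe^{-\theta w}$;
\item[(b)] $\PP\big(L(t)-L(s)<\frac\mu2(t-s)\text{ for some }s\le T,\ t\ge s+T_0\big)\le CTe^{-cT_0}$;
\item[(c)] $\PP(L\text{ reaches }\ell\text{ before }\delta\text{ reaches }w)\le\exp(-c\ell e^{-\theta w})$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On this event, $\inf_{t\ge k}(L(t)-L(k))\le-w+C$ for some integer $k\le T$. Apply the maximal inequality to \eqref{mart} with $q=-\theta$, and sum over $k$.

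(b) Choose $q>0$ with $g(-q)+q\mu/2<0$. Round $s$ and $t$ to integers and sum the resulting Chernoff bounds.

(c) Choose $\ell_0$ with $e^{-\theta\ell_0}\max h_\gamma\le\frac12\min h_\gamma$. By optional stopping, $L$ leaves $(-w,\ell_0)$ at $-w$ with probability at least $ce^{-\theta w}$. Use the strong Markov property at the first passage times of $0,\ell_0,2\ell_0,\dots$.
\end{proof}

For $\gamma=0$, one stopping time serves both the upper and the lower bound. Since $\mu=0$, there is a function $\beta$ with $\Lambda\beta=-f$ and $0\le\beta\le\beta_0$. Then $\mathsf M=L+\beta(\alpha)$ is a martingale. For large $\ell$, put
\begin{equation}\label{barrier}
\begin{gathered}
w(t)=\sqrt{2(\ell-m(t))},\qquad w_*=2\beta_0+1,\\
\tau=\inf\{t:\delta(t)\ge w(t)\text{ or }w(t)\le w_*\},\qquad\Omega_*=\{w(\tau)=w_*\}.
\end{gathered}
\end{equation}
On $\Omega_*$ we have $L(\tau)=m(\tau)=\ell-w_*^2/2$.

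\begin{lemma}\label{critical}
Let $\gamma=0$. For large $\ell$:
\begin{itemize}
\item[(a)] $\PP(\tau>t)\le2e^{-ct/\ell^2}$;
\item[(b)] $\E e^{-\delta(\tau)}\le\ell^Ce^{-\sqrt{2\ell}}$;
\item[(c)] $\PP(\Omega_*\mid\mathcal F_t^\alpha)\le\ell^Ce^{-\delta(t)}$ on $\{t<\tau\}$;
\item[(d)] $\PP(\Omega_*)\ge\ell^{-C}e^{-\sqrt{2\ell}}$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\beta$ is not constant, so $\varsigma=\sum_{i,j}\pi_i\lambda_{ij}(\beta(j)-\beta(i))^2>0$. Solving a second Poisson equation gives $\beta_1$ such that $\mathsf M^2-\varsigma t+\beta_1(\alpha)$ is a martingale. Hence $L$ leaves any interval of length $2\ell$ in mean time at most $C\ell^2$. Before $\tau$ it stays in $[-\sqrt{2\ell},\ell]$, and (a) follows from the Markov property.

Next let $y$ be $\beta$ plus a constant, let $p\in\mathbb R$, and consider up to time $\tau$ the bounded process
\[
\Psi=e^{-w}w^p\big(w-\delta+y(\alpha)\big).
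\]
We have $\dd w=-\dd m/w$ and $\dd(y(\alpha)-\delta)=\dd\mathsf M-\dd m$. The measure $\dd m$ is carried by $\{\delta=0\}$. Therefore
\begin{equation}\label{AY}
\dd\Psi=e^{-w}w^p\dd\mathsf M+e^{-w}w^{p-1}\Big[y-p-1-\frac{py}w\Big]\dd m.
\end{equation}

Take $y=\beta+1$ and $p=\beta_0$. The bracket is nonpositive and $\Psi(\tau)\ge e^{-w(\tau)}$. Thus
\[
\E[e^{-w(\tau)}\mid\mathcal F_t^\alpha]\le\Psi(t)\le\ell^Ce^{-w(t)}\qquad\text{on }\{t<\tau\}.
\]
Both $e^{-\delta(\tau)}$ and $1_{\Omega_*}$ are at most $e^{w_*-w(\tau)}$. Taking $t=0$ gives (b), and $\delta(t)\le w(t)$ gives (c).

Now take $y=\beta-\beta_0$ and $p=-2\beta_0-2$. Since $|y|/w\le1/2$, the bracket in \eqref{AY} is nonnegative. Moreover $\Psi(\tau)\le0$ off $\Omega_*$, and $\Psi(\tau)\le C$ on $\Omega_*$. Hence $C\PP(\Omega_*)\ge\Psi(0)$, which proves (d).
\end{proof}

\section{Construction of decentralized controls}\label{up}

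In this section we turn a stopping time of the chain into a decentralized control. Let $\tau$ be an $\mathcal F_t^\alpha$-stopping time with $1\le\tau<\infty$. Let $s_*$ be the last time in $[0,\tau]$ at which $L=m(\tau)$. We call $\tau$ a \emph{reset rule} if $L\ge L(\tau)$ on $[s_*,\tau]$. Put
\[
\omega=\max_{0\le s\le t\le\tau}(L(t)-L(s)),
\]
and let $\E^*$ denote the maximum of an expectation over the initial regimes.

\begin{proposition}\label{reset}
Let (A1)--(A3) hold. For every reset rule,
\begin{equation}\label{cycle}
\mathcal C_{N,r}\le\frac{Cr}{1-\E^*e^{-r\tau}}\Big(\E^*e^{-\delta(\tau)}+\frac1N\,\E^*[\tau]\;\E^*[\tau^2e^\omega]\Big).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that the right side is finite. The control runs in cycles of length $\tau+1$, and time and $L$ are restarted from zero in each cycle.

On $[0,\tau]$ set $v^l=0$. Particle $l$ can compute
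\[
\dd Y^l=\widehat A^{-1}\big[\dd X^l-(AX^l+\widehat A\widehat X+Bu^l)\dd t\big]=Z\dd t+\widehat A^{-1}\sigma\dd W^l.
\]
With $s_0=(s_*-1)^+$, it forms an estimate and applies a correction:
\[
\widehat Z^l=\int_{s_0}^{s_0+1}\Phi(\tau,s)\dd Y^l(s),\qquad
v^l(t)=-B^{-1}\Phi(t,\tau)\widehat Z^l,\quad\tau<t\le\tau+1.
\]
The integrands have bounded variation, so $\widehat Z^l$ is a pathwise functional of $(X^l,\alpha)$, known at time $\tau$.

We condition on the whole path of $\alpha$ and write $\E^\alpha$ for this expectation. For $s\le\tau$, equation \eqref{Z} gives
\[
\Phi(\tau,s)Z(s)=Z(\tau)-\int_s^\tau\Phi(\tau,s')\sigma\dd\bar W(s').
\]
Hence
\[
Z(\tau)-\frac1N\sum_l\widehat Z^l=\int_{s_0}^\tau\Phi(\tau,s)\Big[\min(s-s_0,1)\mathbf I_n-1_{\{s\le s_0+1\}}\widehat A^{-1}\Big]\sigma\dd\bar W(s).
\]
For a reset rule, $\|\Phi(\tau,s)\|\le C$ on $[s_0,\tau]$. Furthermore,
\[
Z(\tau+1)=\Phi(\tau+1,\tau)\Big(Z(\tau)-\frac1N\sum_l\widehat Z^l\Big)+\int_\tau^{\tau+1}\Phi(\tau+1,s)\sigma\dd\bar W(s).
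\]
So $\E^\alpha|Z(\tau+1)|^2\le C\tau/N$, whatever the value of $Z$ at the start of the cycle.

Let $\tau_-$ be the value of $\tau$ in the preceding cycle, with $\tau_-=1$ in the first one. By the last estimate and \eqref{flow},
\[
\E^\alpha|Z(t)|^2\le Ce^\omega(\tau_-+\tau)/N,\qquad t\le\tau.
\]
On the observation window, $\|\Phi(\tau,s)\|^2\le Ce^{-\delta(\tau)}$. Thus $\E^\alpha|\widehat Z^l|^2\le Ce^{-\delta(\tau)}+Ce^\omega(\tau_-+\tau)/N$, and
\[
\E^\alpha\int_0^{\tau+1}\varrho\dd t\le C\big(e^{-\delta(\tau)}+\tau_-\tau^2e^\omega/N\big).
\]
If cycle $k\ge0$ starts at time $\mathsf T_k$, then $\E e^{-r\mathsf T_k}\le(\E^*e^{-r\tau})^k$. Sum over the cycles with the strong Markov property, using $e^{-r\mathsf T_k}\le e^{-r\mathsf T_{k-1}}$ in the term containing $\tau_-$. This bounds $\Av[\varrho]$ by the right side of \eqref{cycle}. In particular, the control is admissible.
\end{proof}

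\begin{theorem}\label{upper}
Under the assumptions of Theorem \ref{main}, $\mathcal C_{N,r}\le\kappa^Ce^{-\kappa}$ for large $N$ and $0<r\le e^{-2\kappa}$.
\end{theorem}

\begin{proof}
Each stopping time below stops at a running maximum of $L$ or at the lowest point since the last one. It is therefore a reset rule for large $N$. The prefactor in \eqref{cycle} is bounded, since $\tau\ge1$.

\emph{Case $0<\gamma<1$.} Let $\tau$ be the first time that $\max_{[0,t]}L-\min_{[0,t]}L=\log N$. Then $\omega\le\log N$ and $e^{-\delta(\tau)}\le e^\omega/N$. By \eqref{mart} with $q=\gamma/2$,
\[
\PP(\tau>t)\le\PP(L(t)>-\log N)\le CN^{\gamma/2}e^{-ct}.
\]
So $\E[\tau^2;\tau>T]\le1/N$ for $T=C\log N$. Lemma \ref{drift}(a), applied to $-f$, gives $\PP(\omega\ge w,\ \tau\le T)\le CTe^{-\gamma w}$. Integrating up to $w=\log N$ yields $\E[\tau^2e^\omega]\le CT^3N^{1-\gamma}$. Hence $\mathcal C_{N,r}\le CT^4N^{-\gamma}$.

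\emph{Case $\gamma=0$.} Use \eqref{barrier} with $\ell=\log N-3\kappa$. Then $\sqrt{2\ell}\ge\kappa-4$ and $\omega\le\ell+\sqrt{2\ell}\le\log N-2\kappa$. Lemma \ref{critical}(a),(b) gives $\mathcal C_{N,r}\le\ell^Ce^{-\kappa}$.

\emph{Case $\gamma=-\theta<0$.} Let $\ell=\frac12\log N$ and define $w$ by $e^{\theta w}=\ell/\log^2\ell$. Let $\tau$ be the first time that $\delta=w$ or $L=\ell$. Then $\omega\le\ell+w$, and $\E\tau^2\le C\ell^2$ by \eqref{mart} with $q=-\theta/2$. Lemma \ref{drift}(c) gives
\[
\E e^{-\delta(\tau)}\le e^{-w}+e^{-c\log^2\ell}\le2e^{-w}.
\]
The process $L$ cannot reach $\ell$ by time $ce^{\theta w}$, so Lemma \ref{drift}(a) gives $\PP(\tau\ge ce^{\theta w})\ge1/2$. As $re^{\theta w}\le1$, the prefactor in \eqref{cycle} is at most $Ce^{-\theta w}$. Therefore
\[
\mathcal C_{N,r}\le Ce^{-(1+\theta)w}+\ell^CN^{-1/2}\le C(\ell/\log^2\ell)^{-1-1/\theta}.\qedhere
\]
\end{proof}

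\section{Lower bounds for arbitrary decentralized controls}\label{low}

In this section we fix a decentralized control and compare two copies of the system that separate at a deterministic time $t_0$.

Let $W'$ agree with $W$ on $[0,t_0]$ and have increments independent of $(W,\alpha)$ afterwards. The processes $X,u,v,Z$ are nonanticipative functionals of $(\alpha,W)$. Primes denote the same functionals of $(\alpha,W')$. Let $\mathcal G$ be generated by $\mathcal F_{t_0}$ and the whole path of $\alpha$. From now on we measure time from $t_0$, and restart $L$, $m$ and $\delta$ there. Put
\[
D=\sqrt{N/2}\,(Z-Z'),\qquad b=\sqrt{N/2}\,B(\bar v-\bar v'),\qquad\eta^2=\frac1{2N}\sum_l|v^l-v'^l|^2.
\]
Given $\mathcal G$, the process $\widetilde W=(2N)^{-1/2}\sum_l(W^l-W'^l)$ is a standard Brownian motion, and
\[
\dd D=(FD+b)\dd t+\sigma\dd\widetilde W,\qquad D(0)=0.
\]
The Cauchy--Schwarz inequality gives $|b|^2\le CN\eta^2$. For decentralized controls, the factor $N$ can be replaced by the energy of the past signal.

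\begin{lemma}\label{replica}
There is a process $\zeta\ge0$ with $\E[\zeta(t)\mid\mathcal G]\le4$ such that
\[
|b(t)|^2\le C\eta(t)^2\Big(\int_0^t|D(s)|^2\dd s+\zeta(t)\Big).
\]
\end{lemma}

\begin{proof}
We work conditionally on $\mathcal G$ and fix $t$. Put $y^l=v^l(t)-v'^l(t)$ and
\[
\xi=\Big|\sum_ly^l\Big|^2\Big/\sum_l|y^l|^2,
\]
with $0/0=0$. Then $|b(t)|^2\le C\eta(t)^2\xi$. Since the control is decentralized, exchanging the paths $X^l$ and $X'^l$ changes the sign of $y^l$ and leaves the other $y^k$ unchanged.

Let $\epsilon_l$ be independent uniform signs, let $\Gamma$ be a standard Gaussian vector, and take fixed vectors with $\sum_l|y^l|^2=1$. Then
\begin{equation}\label{signs}
\E e^{|\sum\epsilon_ly^l|^2/4}=\E e^{\sum\epsilon_l\langle\Gamma,y^l\rangle/\sqrt2}\le\E e^{\sum\langle\Gamma,y^l\rangle^2/4}\le\sqrt2.
\end{equation}
The last step is Jensen's inequality with the weights $|y^l|^2$.

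We now change the measure so that all $2^N$ exchanges preserve it. In the equations of the $2N$ particles, replace both $\widehat A\bar X$ and $\widehat A\bar X'$ by $\widehat A(\bar X+\bar X')/2$. The new drift commutes with every exchange. This replacement subtracts $\sigma\vartheta$ from the drift, where $\vartheta$ has the $2N$ components $\pm\frac12\sigma^{-1}\widehat A(Z-Z')$. In particular,
\[
|\vartheta|^2=|\sigma^{-1}\widehat AD|^2\le C|D|^2.
\]
Let $\mathcal Z_\pm$ be the stochastic exponentials of $\pm\int\vartheta\cdot\dd(W,W')$ at time $t$.

To justify the change of measure, switch off the drift and $\vartheta$ when
\[
\int_0^s\sum_l\big(|X^l|^2+|X'^l|^2+|u^l|^2+|u'^l|^2\big)\dd s'
\]
reaches a level $j$. This stopping time is invariant under exchanges, and the truncated drifts have bounded energy. Under the measure with the truncated density $\mathcal Z_-$, the truncated particles have the new drift. Their law is the driftless law multiplied by the Girsanov density of that drift. Both factors are invariant under exchanges. Averaging over exchanges and using \eqref{signs}, we see that $e^{\xi/4}$ has expectation at most $\sqrt2$ under this law. Letting $j\to\infty$, Fatou's lemma gives $\E[e^{\xi/4}\mathcal Z_-]\le\sqrt2$.

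Since $\E\mathcal Z_+\le1$ and $\mathcal Z_+\mathcal Z_-=\exp(-\int_0^t|\vartheta|^2)$, the Cauchy--Schwarz inequality yields
\[
\E\exp\Big(\frac\xi8-\frac12\int_0^t|\vartheta|^2\dd s\Big)\le2^{1/4}.
\]
Take $\zeta(t)=(\xi-4\int_0^t|\vartheta|^2)^+$. From $z^+\le e^{z-1}$ we get $\E\zeta(t)\le8\cdot2^{1/4}/e<4$.
\end{proof}

We next remove the growth from $D$. Put
\[
U=e^{-L/2}D,\qquad I(t)=\int_0^te^{\delta}\eta^2\dd s,\qquad G(s_1,t)=\int_{s_1}^te^{-L(s)/2}O(t,s)\sigma\dd\widetilde W(s),
\]
and, for $s_1<s_2$,
\[
\varepsilon(s_1,s_2)=\int_{s_1}^{s_2}e^{-L/2}|b|\dd t,\qquad
\mathsf n(s_1,s_2)=\sup_{s_1\le t\le s_2}|G(s_1,t)|^2+\int_{s_1}^{s_2}e^{-m}\zeta\dd t.
\]
We have the following three estimates:
\begin{gather}
|U(t)-O(t,s_1)U(s_1)-G(s_1,t)|\le\varepsilon(s_1,s_2),\qquad s_1\le t\le s_2,\label{duh}\\
\varepsilon(s_1,s_2)^2\le CI(s_2)\Big(\int_{s_1}^{s_2}\!\!\int_0^te^{L(s)-m(t)}|U(s)|^2\dd s\dd t+\mathsf n(s_1,s_2)\Big),\label{star}\\
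\E[\mathsf n(s_1,s_2)\mid\mathcal G]\le C\int_{s_1}^{s_2}e^{-L}\dd t.\label{noise}
\end{gather}
The first is variation of constants with $\|O\|\le1$. The second follows from Lemma \ref{replica}, the identity $e^{-L}=e^\delta e^{-m}$, and the Cauchy--Schwarz inequality. For the third, $G$ has a dissipative drift, so It\^o's formula and the Burkholder--Davis--Gundy inequality bound its supremum. The term with $\zeta$ is bounded using $m\ge L$.

The next lemma says that the two copies separate at the natural rate unless $I$ is large.

\begin{lemma}\label{block}
There are constants $c_0>0$ and $K\ge3$ with the following property. Let $\tau\ge1$ be finite and $\mathcal G$-measurable. With conditional probability at least $1/2$, either $I(\tau)>c_0\tau^{-2}$, or
\[
|\Pi U(\tau)|\ge K^{-1}\qquad\text{and}\qquad\sup_{t\le\tau}|U(t)|\le K|\Pi U(\tau)|.
\]
\end{lemma}

\begin{proof}
Let $a^2=\int_0^\tau e^{-L}\dd t$, so that $a\ge c$. Given $\mathcal G$, the vector $\Pi G(0,\tau)$ is Gaussian with covariance at least $ca^2\mathbf I_{n_0}$. Together with \eqref{noise}, this gives constants $c_1,C_1$ such that
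\[
|\Pi G(0,\tau)|\ge c_1a,\qquad\mathsf n(0,\tau)\le C_1a^2
\]
with conditional probability at least $1/2$. On this event, \eqref{duh} and \eqref{star} show that $\varepsilon=\varepsilon(0,\tau)$ satisfies $\varepsilon^2\le CI(\tau)\tau^2(\varepsilon^2+a^2)$. If $I(\tau)\le c_0\tau^{-2}$ with $c_0$ small, then $\varepsilon\le c_1a/2$. Both conclusions now follow from \eqref{duh}.
\end{proof}

\begin{theorem}\label{lower}
Under the assumptions of Theorem \ref{main}, $\mathcal C_{N,r}\ge\kappa^{-C}e^{-\kappa}$ for large $N$ and $0<r\le e^{-2\kappa}$.
\end{theorem}

\begin{proof}
For $T\ge1$ let
\[
\mathcal K_T=\E\Big[\int_0^T\eta^2\dd t+\frac1N\sup_{t\le T}|D(t)|^2\Big].
\]
The two copies have the same law, and $|b|^2\le CN\eta^2$. So It\^o's formula and the Burkholder--Davis--Gundy inequality give, in the original time,
\[
\mathcal K_T\le C\,\E\int_{t_0}^{t_0+T}(\varrho+N^{-1})\dd t.
\]
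If $rT\le1$, summing over $t_0=0,T,2T,\dots$ with the discount weights yields
\begin{equation}\label{windows}
\Av[\varrho]+N^{-1}\ge\frac cT\inf_{t_0}\mathcal K_T.
\end{equation}
We bound $\mathcal K_T$ from below, uniformly in $t_0$ and in the control. Each choice of $T$ below satisfies $rT\le1$ for large $N$.

\medskip
\emph{Case $0<\gamma<1$.} Tilt the law of the chain by the normalized martingale \eqref{mart} with $q=\gamma$. The tilted chain is irreducible and has the Perron function $g(\cdot+\gamma)$. Its drift is $g'(\gamma)>0$, and its nonzero root is $-\gamma$.

Let $\tau$ be the first passage time of $L$ at $\log N$, and let $T=2\log N/g'(\gamma)$. By the law of large numbers and Lemma \ref{drift}(a), the event
\[
\Big\{\tau\le T,\ \max_{t\le\tau}e^{\delta(t)}\le CT^{1/\gamma}\Big\}
\]
has tilted probability at least $1/2$. Its original probability is therefore at least $cN^{-\gamma}$. On it, Lemma \ref{block} gives, with conditional probability at least $1/2$, either $\int_0^T\eta^2\ge cT^{-2-1/\gamma}$ or $|D(\tau)|^2\ge cN$. Hence $\mathcal K_T\ge cN^{-\gamma}T^{-2-1/\gamma}$.

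\medskip
\emph{Case $\gamma=0$.} Use \eqref{barrier} with $\ell=\log N$, and let $T=\ell^3$. By Lemma \ref{critical}(a),(d), the event $\Omega_1=\Omega_*\cap\{\tau\le T\}$ has probability at least $\ell^{-C}e^{-\kappa}$. On it, $e^{L(\tau)}\ge cN$. Lemma \ref{block} and Markov's inequality give
\[
\tfrac12\PP(\Omega_1)\le CT^2\,\E\big[1_{\Omega_*}I(\tau\wedge T)\big]+C\mathcal K_T.
\]
Here we use that the particles cannot foresee the chain. The variable $\eta(t)$ depends only on $W$, $W'$ and the past of $\alpha$. By independence and Lemma \ref{critical}(c),
\[
\E\big[1_{\Omega_*}I(\tau\wedge T)\big]=\int_0^T\E\Big[1_{\{t<\tau\}}\PP(\Omega_*\mid\mathcal F^\alpha_t)\,e^{\delta(t)}\eta(t)^2\Big]\dd t\le\ell^C\mathcal K_T.
\]
Therefore $\mathcal K_T\ge\ell^{-C}e^{-\kappa}$.

\medskip
\emph{Case $\gamma=-\theta<0$.} A single use of Lemma \ref{block} would lose a power of $\log N$, so we iterate over short blocks. Let $T_0=C_0\log\log N$, and let $T$ be the least multiple of $T_0$ with $T\ge4\log N/\mu$. For $C_0$ large, Lemma \ref{drift}(a),(b) shows that with probability at least $1/2$,
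\begin{equation}\label{good}
\max_{t\le T}e^{\delta(t)}\le CT^{1/\theta},\qquad L(t)-L(s)\ge\frac\mu2(t-s)\quad\text{for }s\le T,\ t\ge s+T_0.
\end{equation}
Fix such a path and put $\mathsf n_k=\mathsf n(kT_0,(k+1)T_0)$ for $1\le k<T/T_0$. By \eqref{noise}, $\E[\mathsf n_k\mid\mathcal G]\le Ce^{-\mu kT_0/2}$. So, with conditional probability tending to one,
\[
\mathsf n_k\le\big(2^{-k}/(4K)\big)^2\qquad\text{for all these }k.
\]
Intersect this event with the event of Lemma \ref{block} for $\tau=T_0$. The intersection has conditional probability at least $1/4$.

On the intersection, suppose that $I(T)\le c_2T_0^{-2}$, where $c_2\le c_0$ is a small constant. Put
\[
a_k=|\Pi U(kT_0)|,\qquad S_k=\sup_{(k-1)T_0\le t\le kT_0}|U(t)|.
\]
We claim that $a_1\ge1/K$ and, for $1\le k\le T/T_0$,
\begin{equation}\label{ind}
|U(kT_0)|\le Ka_k,\qquad S_k\le4Ka_k,\qquad a_k\ge a_{k-1}/2\quad(\text{if }k\ge2).
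\end{equation}
For $k=1$ this is Lemma \ref{block}. Assume it up to $k$, so that $\mathsf n_k\le(a_k/4)^2$. For $t\in[kT_0,(k+1)T_0]$, we obtain from \eqref{good} and $S_j\le4K2^{k-j}a_k$ that
\[
\int_0^te^{L(s)-m(t)}|U(s)|^2\dd s\le T_0S_{k+1}^2+T_0\sum_{j\le k}e^{-\mu(k-j)T_0/2}S_j^2\le CT_0(S_{k+1}^2+a_k^2).
\]
Let $\varepsilon=\varepsilon(kT_0,(k+1)T_0)$. By \eqref{duh}, $S_{k+1}\le(K+\frac14)a_k+\varepsilon$. Thus \eqref{star} gives $\varepsilon^2\le Cc_2(\varepsilon^2+a_k^2)$. For $c_2$ small, independently of $k$ and $N$, it follows that $\varepsilon\le a_k/4$.

Using \eqref{duh} again, we get $a_{k+1}\ge a_k/2$ and $S_{k+1}\le(K+\frac12)a_k\le4Ka_{k+1}$. For large $N$, the second component of $U((k+1)T_0)$ has norm at most $(Ke^{-cT_0}+\frac12)a_k\le2a_{k+1}$. Since $K\ge3$, this proves \eqref{ind}.

Consequently, for large $N$,
\[
|D(T)|^2\ge K^{-2}4^{-T/T_0}e^{\mu T/2}\ge e^{\mu T/4}\ge N.
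\]
We have shown that, with probability at least $1/8$, either $|D(T)|^2\ge N$ or $\int_0^T\eta^2\ge cT^{-1/\theta}T_0^{-2}$. Hence $\mathcal K_T\ge cT^{-1/\theta}T_0^{-2}$.

In each case, \eqref{windows} gives the assertion.
\end{proof}

Theorem \ref{main} follows from Proposition \ref{reduction} and Theorems \ref{upper} and \ref{lower}.

\section{Examples}\label{ex}

In this section we show that the transition rates alone can select any of the three cases. Let $\mathcal M=\{1,2\}$, $f(1)=1$ and $f(2)=-1$. The matrix $\Lambda+q\operatorname{diag}(f)$ has negative trace and determinant $-q(q-\lambda_{12}+\lambda_{21})$. Hence
\[
\gamma=\lambda_{12}-\lambda_{21}.
\]

A scalar system with this $f$ is given by $A=\widehat Q=0$, $B=Q=R=\sigma=1$, $\widehat A(1)=3/2$ and $\widehat A(2)=1/2$. Indeed, $P=1$ and $F=\pm1/2$.

For the second example, recall that without multiplicative noise (H1) of \cite{DLLX} reads
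\[
r\mathbf I_n>A+A^\top,\qquad r\mathbf I_n>\widetilde A+\widetilde A^\top,
\]
while (H2) follows from (A1). Take $n=2$, $A=\widehat Q=0$, $R=\sigma=\mathbf I_2$, and
\[
B=\begin{pmatrix}3&0\\0&1\end{pmatrix},\qquad
Q=\begin{pmatrix}13&36\\36&117\end{pmatrix},\qquad
\widehat A(i)=\begin{pmatrix}0&8\\-8&0\end{pmatrix}-\Big(1-\frac{f(i)}2\Big)\mathbf I_2.
\]
Since $\widehat A+\widehat A^\top\le-\mathbf I_2$, condition (H1) holds for every $r>0$. For every generator, direct substitution in \eqref{are} gives
\[
P=\begin{pmatrix}1&2\\2&9\end{pmatrix},\qquad
B\Theta=-\begin{pmatrix}9&18\\2&9\end{pmatrix},\qquad
F(i)=\frac{f(i)}2\mathbf I_2-10\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
Thus (A3) holds in the basis $(1,-1)^\top,(1,1)^\top$, with $F_0=0$ and $F_1=-20$. For both examples, Theorem \ref{main} gives the following rates.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccc}
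\hline
$(\lambda_{12},\lambda_{21})$&$\gamma$&$e^{-\kappa(N)}$\\
\hline
$(3/2,1)$&$1/2$&$N^{-1/2}$\\
$(\lambda,\lambda)$, $\lambda>0$&$0$&$e^{-\sqrt{2\log N}}$\\
$(1,1+\theta)$, $\theta>0$&$-\theta$&$(\log N)^{-1-1/\theta}$\\
\hline
\end{tabular}
\end{center}

Given $\epsilon>0$, choose $\theta>1/\epsilon$ in the second example. Then $\sup_{0<r\le1}\Delta_{N,r}$ is not $O((\log N)^{-1-\epsilon})$, although (H1)--(H2) hold for all $r>0$. No scalar system satisfying (A1)--(A3) has this property, since there (H1) for all $r>0$ forces $F<0$. The middle row shows that the critical rate persists however fast the chain switches.

\section{Concluding remarks}\label{conc}

Under (A1)--(A3), for $\gamma<1$ and a small discount factor, we have determined the decentralized loss up to a power of its logarithm. Two conclusions follow.
\begin{itemize}
\item Dissipativity of the uncontrolled system and solvability of both AREs do not ensure a polynomial rate of decentralized approximation that is uniform in the discount factor.
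\item The rate is governed by a third matrix, $F=A+\widehat A+B\Theta$, through the drawdowns of its growth along the path of the chain.
\end{itemize}

Some questions remain open. We have not identified the powers of $\kappa$ in Theorem \ref{main}, and we have not treated $\gamma=1$ or $r>e^{-2\kappa}$. For $n\ge2$, Assumption (A3) is a real restriction, and general products of the matrices $F(i)$ would need a matrix version of the drawdown. Finally, the lower bound uses nondegenerate additive noise. With the multiplicative noise of \cite{DLLX}, a particle may learn the empirical mean from its own quadratic variation, so the rates may be different.

\end{document}
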